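\documentclass[twoside,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oC}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cP}{{\cal P}}
\newcommand{\id}{{\rm id}}

\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \\}

\begin{document}
\begin{center}
{\Large\sc A Sharp Factor of Two for the\\[.05in]
Spectral Truncation of Closed Curves}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
When the spectral mean of noisy closed planar curves is cut off at order $J$,
its limiting error is a Fourier tail, which depends on the parametrisation.
We ask how far a change of parameter can reduce it. First, let the Fourier
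coefficients decay like $\exp(-\lambda j^q)$, $0<q\leq 1$, and, if $q<1$, let
the curvature have only simple zeros. We construct diffeomorphisms close to
the identity that lower the uniform error to $\exp(-(\lambda-o(1))(2J)^q)$.
Then we prove that this exponent is optimal for almost every cyclic Gaussian
curve with such a spectrum. For $q=1$, reparametrisation thus squares the
error, to exponential order, and can do no more. Finally, for convex curves
of integer smoothness $s\geq 3$ with curvature bounded away from zero, we find
the exact asymptotic worst-case uniform error. It is Favard's bound with $J$
replaced by $2J$.
\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
cyclic Gaussian process, diffeomorphism, Favard constant, Fr\'echet distance,
Jordan curve, spectral gap, truncation bias.

}
\end{verse}

\section{Introduction}

The outline of a planar object is commonly summarised by the first few
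Fourier coefficients of its coordinates \cite{KuhlGiar82}. Van Lieshout
\cite{Lies13} estimates these coefficients up to order $J$ from noisy
outlines and calls the resulting curve a spectral mean. For aligned data, its
integrated squared error tends to the sum of squares of the discarded
coefficients \cite[Theorem~2]{Lies13}. In that paper, however, a curve is an
equivalence class of parametrisations, and the limit varies within the class.
The diffeomorphisms that serve there to align the data can therefore also be
used to reduce the bias. Our aim is to find out by how much.

Changes of parameter have long been used to improve the convergence of Fourier
series of continuous functions \cite{Olev85} and polynomial approximation
\cite{Send71}. Numerical schemes for representing a closed curve by few
coefficients are given in \cite{BeylRokh14,ZhaoSerk23}. The closest theory is
that of geometric interpolation \cite{Booretal87}. A count of parameters
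suggests that polynomial curves of degree $n$ can touch a planar curve to
order $2n$ rather than $n+1$, as conjectured by Rababah \cite{Raba93} and by
H\"ollig and Koch \cite{HollKoch96}. Rababah obtained order about $4n/3$. For
generic curves, order $2n$ is established for $n\leq 5$ in \cite{Jakletal07}
and for squarefree $n$ in \cite{Brys18}. The idea that a free parameter should
be worth a factor of two is due to this literature. Its results are local: the
degree is fixed and the arc shrinks to a point. They give no bound for a fixed
closed curve as the degree grows, and we know of no earlier sharp result for
smooth curves in that regime.

Here, we establish the factor of two for closed curves, both for rapidly
decaying spectra and for finite smoothness, under conditions that limit the
zeros of the curvature. The upper bounds rest on a small, fast oscillation of
the parameter, which the curvature converts into a normal displacement of up
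to twice the frequency. For the lower bounds we use Warren's method of
counting sign patterns \cite{Warr68} in the case of Gaussian curves, and count
crossings with a circle in the case of convex ones.

Section~\ref{S:prelim} defines the error criteria and collects classical
facts. In Section~\ref{S:upper} we create a gap in the spectrum of a curve and
deduce the upper bound for rapidly decaying spectra. The matching lower bound
is proved in Section~\ref{S:lower}. Section~\ref{S:finite} treats finite
smoothness, and Section~\ref{S:applic} returns to estimation. We close with
some open questions.

\section{Truncated curves}
\label{S:prelim}

\subsection{Error criteria}

A closed curve is given by a continuous $2\pi$-periodic function
$\Gamma:\oR\to\oR^2$; when convenient, we identify $\oR^2$ with $\oC$. A
{\em reparametrisation\/} is an increasing diffeomorphism $\psi$ of $\oR$ with
$\psi(\theta+2\pi)=\psi(\theta)+2\pi$. For $\Gamma$ of class $C^2$, let
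$W_\Gamma$ be the matrix with columns $\Gamma'$ and $\Gamma''$, and set
$\Delta_\Gamma=\det W_\Gamma$. This is the curvature times $\|\Gamma'\|^3$,
and conditions on the zeros of the curvature will always refer to
$\Delta_\Gamma$.

Write $\cP_J$ for the real trigonometric polynomials of degree at most $J$,
with scalar, vector or matrix values according to context. Let $c_j(f)$ be the
coefficient of $e^{ij\theta}$ in the Fourier series of $f$ and $S_Jf$ the
partial sum over $|j|\leq J$. Besides the uniform norm, we use
\[
\|f\|_2^2=\frac{1}{\pi}\int_{-\pi}^{\pi}\|f(\theta)\|^2d\theta,
\qquad
[f]_t=\sum_j\|c_j(f)\|\,e^{t|j|},\quad t\geq 0.
\]

\begin{defn}
The bias and the uniform error of a parametrised curve $\Gamma$ are
\[
B_J(\Gamma)=\|\Gamma-S_J\Gamma\|_2^2,
\qquad
e_J(\Gamma)=\inf_{P\in\cP_J}\|\Gamma-P\|_\infty .
\]
Their values after reparametrisation are
\[
B_J^*(\Gamma)=\inf_{1/2\leq\psi'\leq 2}B_J(\Gamma\circ\psi),
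\qquad
E_J(\Gamma)=\inf_\psi e_J(\Gamma\circ\psi).
\]
Finally, $D_J(\Gamma)=\inf_{P\in\cP_J}\|d(\Gamma(\cdot),P)\|_2$, where
$d(x,P)$ is the distance from $x$ to the image of $P$.
\end{defn}

The limit in \cite[Theorem~2]{Lies13} is $B_J(\Gamma)$, and $E_J(\Gamma)$ is
the Fr\'echet distance from $\Gamma$ to $\cP_J$. Some restriction on $\psi$ is
needed in $B_J^*$, since a parametrisation that spends most of its time near
one point has arbitrarily small bias. The criterion $D_J$ is the weakest: by a
change of variables,
\begin{equation}
\label{e:weak}
D_J(\Gamma)^2\leq 2E_J(\Gamma)^2,
\qquad
D_J(\Gamma)^2\leq\|\psi'\|_\infty\,B_J(\Gamma\circ\psi)
\end{equation}
for every reparametrisation $\psi$.

\begin{ex}
{\rm
Fix $J\geq 4$ and let $\Gamma(\theta)=(1+\epsilon\cos K\theta)e^{i\theta}$
with $\epsilon$ small. If $K=2J-2$, then $S_J\Gamma$ is the unit circle and
misses the ripple. But
\[
P(\theta)=(1-\epsilon)\left(1+2i\sqrt{\epsilon}\cos((J-1)\theta)\right)
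e^{i\theta}
\]
belongs to $\cP_J$ and has modulus $1+\epsilon\cos K\theta+O(\epsilon^2)$.
Taking $\psi=\arg P$ gives $E_J(\Gamma)=O(\epsilon^{3/2})$. If $K>2J$, on the
other hand, then $E_J(\Gamma)=\epsilon$. Indeed, for any better approximant
$P$, the element $|P|^2-1$ of $\cP_{2J}$ would change sign $2K>4J$ times in a
period.
}
\end{ex}

\subsection{Flows and Gaussian curves}

Let $f\in\cP_M$ satisfy $f(\pi)=0$ and let $x_\theta$ solve $x'=f(x)$ with
$x(0)=\theta$. We call $\varphi(\theta)=x_\theta(1)$ a {\em flow of order\/}
$M$. The shifted flows $\theta\mapsto\varphi(\theta-\alpha)$ are the alignment
maps of \cite[Section~4]{Lies13}. The noise in that paper is the cyclic
Gaussian process
\begin{equation}
\label{e:N}
N(\theta)=\sum_{j=0}^\infty\sigma_j
\left[\xi_j\cos(j\theta)+\xi_j'\sin(j\theta)\right],
\end{equation}
where the $\xi_j,\xi_j'$ are independent standard normal vectors in $\oR^2$.
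We assume throughout that $N$ has continuous sample paths.

\subsection{Trigonometric approximation}

The following facts can be found in \cite{DeVoLore93}. Bernstein's inequality
states that $\|P'\|_\infty\leq J\|P\|_\infty$ on $\cP_J$. The projection onto
$n\geq 2$ consecutive frequencies has uniform norm $O(\log n)$. Suppose that,
for some $s>2$,
\begin{equation}
\label{e:class}
\|\Gamma\|_\infty\leq A,\qquad e_n(\Gamma)\leq An^{-s},\quad n\geq 1.
\end{equation}
Bernstein's inequality, summed over dyadic blocks, then shows that $\Gamma$ is
$C^2$ and that its best approximants $P_n\in\cP_n$ satisfy
\begin{equation}
\label{e:inverse}
\|\Gamma^{(k)}-P_n^{(k)}\|_\infty\leq C(A,s)\,n^{k-s},\qquad k=0,1,2.
\end{equation}
In particular, the functions $W_\Gamma$ form a bounded equicontinuous family
as $\Gamma$ ranges over (\ref{e:class}).

For integer $s\geq 1$, Favard's constant is
$F_s=\frac{4}{\pi}\sum_{k\geq 0}(-1)^{k(s+1)}(2k+1)^{-s-1}$. By the
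Favard--Akhiezer--Krein theorem, there is a real kernel $k_n$ of $L_1$-norm
$F_s(n+1)^{-s}$ such that $f-k_n*f^{(s)}\in\cP_n$ for all periodic $f$ with
$f^{(s-1)}$ Lipschitz. Convolution preserves $\cP_n$, so that, also for
vector-valued $f$,
\begin{equation}
\label{e:Favard}
e_n(f)\leq F_s(n+1)^{-s}\,e_n(f^{(s)}),
\end{equation}
with the essential supremum on the right. The {\em Euler spline\/} is the
periodic function with mean zero whose $s$-th derivative is
${\rm sign}\sin K\theta$. It attains its extreme values $\pm F_sK^{-s}$
alternately at $2K$ points of $[-\pi,\pi)$.

\section{Rapidly decaying spectra}
\label{S:upper}

In this section we consider curves for which, as $j\to\infty$,
\begin{equation}
\label{e:decay}
\|c_j(\Gamma)\|\leq\exp\left(-(\lambda-o(1))j^q\right),
\qquad \lambda>0,\quad 0<q\leq 1.
\end{equation}
For $q=1$ this means analyticity in the strip $|{\rm Im}\,\theta|<\lambda$.
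For $q<1$ the curve need not be analytic.

\subsection{A spectral gap}

The first lemma removes all frequencies from $J$ to nearly $2J$ and keeps the
decay of the others. The determinant $\Delta$ has to be non-zero only near a
line off the real axis, which is what allows for inflection points.

\begin{res}
\label{l:gap}
There is an absolute constant $C_0>0$ with the following property. Let
$0<\eta\leq\min\{r,1\}$ and $A\geq 2/\eta$. Let $G$ be a trigonometric
polynomial with values in $\oR^2$ such that
\[
[G]_{r+3\eta}\leq A,\qquad
|\Delta_G(\theta)|\geq 1/A\quad\mbox{for }|{\rm Im}\,\theta+r|\leq 2\eta .
\]
Let $L$ and $J\geq 6L$ be integers with $e^{\eta L}\geq A^{C_0}$. Then there
is a scalar $b\in\cP_{2J}$ with $[b]_{r-\eta}\leq e^{-\eta L}$ such that
$H=G\circ(\id+b)$ satisfies $[H]_r\leq 2A$ and
\[
c_j(H)=0\qquad\mbox{for }J\leq|j|\leq 2J-6L .
\]
\end{res}

\begin{proof}
Put $\zeta=e^{i\theta-r}$, so that $|\zeta|=1$ on the line
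${\rm Im}\,\theta=-r$. For a Laurent series $f=\sum_jf_j\zeta^j$, define the
submultiplicative norms
\[
|f|_t=\sum_j\|f_j\|e^{t|j|},\qquad |f|=|f|_0 .
\]
If $f$ is an entire periodic function of $\theta$, then $f_j=c_j(f)e^{rj}$.
The support of $f$ is $\{j:f_j\neq 0\}$. Set $\delta=e^{-\eta L}$ and write
$x\preceq y$ if $x\leq A^Cy$ for an absolute constant $C$. Since
$A\geq 2/\eta\geq 2$, this notation absorbs absolute constants and fixed
powers of $1/\eta$.

{\em Preliminary bounds.}
As $|G|_{3\eta}\leq A$, we have $|G^{(k)}|_{2\eta}\preceq 1$ for $k\leq 2$.
Hence $W_G^{-1}$ is analytic with norm $\preceq 1$ on
$e^{-2\eta}\leq|\zeta|\leq e^{2\eta}$, and Cauchy's estimates give
$|W_G^{-1}|_\eta\preceq 1$. Its Laurent series truncated to $|j|\leq L$, say
$Q$, therefore satisfies
\begin{equation}
\label{e:Q}
|Q|\preceq 1,\qquad |W_GQ-I_2|\preceq\delta .
\end{equation}
For a complex scalar series $b$ with $|b|\leq\eta$, write
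\[
G^{(k)}\langle b\rangle=G^{(k)}\circ(\id+b)
=\sum_j(ij)^kG_j\zeta^je^{ijb}
=\sum_{l\geq 0}\frac{b^l}{l!}\,G^{(k+l)} .
\]
Since $|e^{ijb}|\leq e^{\eta|j|}$, we have $|G\langle b\rangle|\leq A$ and
$|G^{(k)}\langle b\rangle|\preceq 1$ for $k\leq 2$. The derivative of
$b\mapsto G^{(k)}\langle b\rangle$ is multiplication by
$G^{(k+1)}\langle b\rangle$. Thus $G\langle b\rangle$ and
$G'\langle b\rangle$ are Lipschitz in $b$ with constant $\preceq 1$.

{\em An approximate solution.}
Let $m=J-2L$ and let $\Pi$ be the projection onto the indices in
\[
I=[m+2L,\,2m-2L]=[J,\,2J-6L].
\]
If the support of $f$ is at distance at least $L$ from $I$, then, for every
$g$,
\begin{equation}
\label{e:far}
|\Pi(fg)|\leq\delta\,|f|\,|g|_\eta .
\end{equation}
Set $\gamma=\eta/4$ and $b_0=\gamma\zeta^m$. Note that
\begin{equation}
\label{e:sum}
\sum_{l\geq 0}\frac{\gamma^l}{l!}\,|G^{(k+l)}|_\eta
=|G^{(k)}|_{\eta+\gamma}\preceq 1,\qquad k=0,1 .
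\end{equation}
All multiples of $m$ are at distance at least $2L$ from $I$, so (\ref{e:far})
and (\ref{e:sum}) yield
\begin{equation}
\label{e:start}
|\Pi G\langle b_0\rangle|\preceq\delta .
\end{equation}

{\em An approximate inverse.}
For a $\oC^2$-valued series $y$ with support in $I$, define
\[
(a_0,a_1)^T=Qy,\qquad Ry=a_0+\gamma^{-1}\zeta^{-m}a_1 .
\]
The $a_k$ have support in $I'=[m+L,2m-L]$. Hence $Ry$ has support in
$[L,2m-L]$, and $|Ry|\preceq|y|$. Now
\[
(Ry)\,G'\langle b_0\rangle=\sum_{k=0}^1\sum_{l\geq 0}
\frac{\gamma^{l-k}}{l!}\,\zeta^{(l-k)m}a_k\,G^{(l+1)} .
\]
The two terms with $l=k$ add up to $a_0G'+a_1G''=W_GQy$. For $l\neq k$, the
set $I'+(l-k)m$ is at distance at least $3L$ from $I$. By
(\ref{e:Q})--(\ref{e:sum}),
\begin{equation}
\label{e:inv}
\left|\Pi\left((Ry)\,G'\langle b_0\rangle\right)-y\right|\preceq\delta|y| .
\end{equation}

{\em An exact real solution.}
For $v=\sum_{j\geq L}v_j\zeta^j$, let
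$v^*=\sum_j\bar v_je^{-2rj}\zeta^{-j}$. This is the complex conjugate of $v$
for real $\theta$, and $|v^*|\leq\delta|v|$. Define
\[
v(y)=b_0+Ry,\qquad b(y)=v(y)+v(y)^*,\qquad F(y)=\Pi G\langle b(y)\rangle .
\]
If $|y|\leq A^{-C_1}$ for a large absolute constant $C_1$, then
$|v(y)|\leq\eta/2$, so that $|b(y)|\leq\eta$. Moreover,
$|b(y)-b_0|\preceq|y|+\delta$. The real derivative of $F$ is
\[
DF(y)z=\Pi\left(\left(Rz+(Rz)^*\right)G'\langle b(y)\rangle\right).
\]
By (\ref{e:start}), (\ref{e:inv}) and the Lipschitz bounds, we may enlarge
$C_1$ so that
\[
|F(0)|\leq A^{C_1}\delta,\qquad
|DF(y)z-z|\leq A^{C_1}(|y|+\delta)\,|z| .
\]
Take $\tau=A^{-C_1}/4$ and $C_0=2C_1+3$. Then $A^{C_1}\delta\leq\tau/2$, and
$y\mapsto y-F(y)$ maps the ball $|y|\leq\tau$ into itself with Lipschitz
constant at most $1/2$. At its fixed point, $F(y)=0$.

The corresponding $b=b(y)$ is real and its frequencies satisfy
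$L\leq|j|\leq 2J$. Also, $[b]_r=2|v(y)|\leq 1$, whence
$[b]_{r-\eta}\leq\delta$. The function $H=G\langle b\rangle$ is entire and
real on the real axis. Therefore $c_j(H)=0$ for $|j|\in I$, and
$[H]_r\leq 2|H|\leq 2A$.
\end{proof}

\subsection{Realisation by flows}

Next, we check that the alignment maps of \cite{Lies13} are rich enough to
carry out this change of parameter.

\begin{res}
\label{l:flow}
Let $t\geq 0$ and $0<\beta\leq 1/(20M)$. If $b\in\cP_M$ satisfies $b(\pi)=0$
and $[b]_t\leq\beta$, there is a flow $\varphi$ of order $M$ such that
\[
\|\varphi-\id-b\|_\infty\leq e^{-tM},\qquad
\|\log\varphi'\|_\infty\leq 2M\beta .
\]
\end{res}

\begin{proof}
Let $f\in\cP_M$ with $[f]_t\leq 2\beta$. On the ball $[y]_t\leq 4\beta$, the
map $y\mapsto f\circ(\id+y)$ is Lipschitz and
\[
[f\circ(\id+y)-f]_t\leq 2\beta\left(e^{4M\beta}-1\right)\leq\beta .
\]
Hence the equation $\dot y=f\circ(\id+y)$, started at zero, has a solution in
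this ball up to time one. Its final value $Y(f)$ is the function
$\theta\mapsto x_\theta(1)-\theta$. It depends continuously on $f$, and
$[Y(f)-f]_t\leq\beta$. By Brouwer's theorem, the map
$f\mapsto b-S_M(Y(f)-f)$ has a fixed point with $[f]_t\leq 2\beta$. For this
$f$, we have $S_MY(f)=b$ and so
\[
\|Y(f)-b\|_\infty=\|(Y(f)-f)-S_M(Y(f)-f)\|_\infty\leq\beta e^{-tM}.
\]

It remains to make $f$ vanish at $\pi$. Note that
$\|f'\|_\infty\leq 2M\beta\leq 1/10$ and
$f(x_\pi(u))=f(\pi)\exp\int_0^uf'(x_\pi(u'))du'$. Integration over $[0,1]$
gives $|f(\pi)|\leq 2|Y(f)(\pi)|\leq 2\beta e^{-tM}$. Let $\varphi$ be the
flow of $f-f(\pi)$. By Gronwall's inequality, it differs from $\id+Y(f)$ by at
most $4\beta e^{-tM}$, which proves the first bound. The second holds because
$\log\varphi'$ is the integral of $f'$ along a trajectory.
\end{proof}

\subsection{The truncation error}

\begin{thm}
\label{t:upper}
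Let $\Gamma$ satisfy (\ref{e:decay}). If $q=1$, assume that $\Gamma$ is not
contained in a line; if $q<1$, assume that all zeros of $\Delta_\Gamma$ are
simple. Then there are shifted flows $\psi_J$ of order $2J$ such that
\[
\|\Gamma\circ\psi_J-S_J(\Gamma\circ\psi_J)\|_\infty
\leq\exp\left(-(\lambda-o(1))(2J)^q\right).
\]
Moreover, $\psi_J\to\id$ and $S_J(\Gamma\circ\psi_J)\to\Gamma$ in $C^1$.
\end{thm}

In particular, the theorem covers every analytic Jordan curve. By the last
assertion, if $\Gamma$ is a Jordan curve with nowhere vanishing derivative, so
are the truncated curves for large $J$.

\

\begin{proof}
Fix $\epsilon\in(0,1/6)$. Choose $\lambda_0>(1-\epsilon)\lambda$ and
$\eta_0\in(0,1)$ with $\lambda_0+3\eta_0<\lambda$, and set
\[
G=S_{2J}\Gamma,\quad r=\lambda_0(2J)^{q-1},\quad \eta=\eta_0(2J)^{q-1},
\quad L=\lfloor\epsilon J\rfloor,\quad A=J .
\]
Then $\eta<r/4$, and $(r+3\eta)|j|\leq(\lambda_0+3\eta_0)|j|^q$ for
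$|j|\leq 2J$. By (\ref{e:decay}), $[G^{(k)}]_{r+3\eta}$ is bounded in $J$ for
each $k$.

We need a lower bound for $|\Delta_G|$ on the strip
$|{\rm Im}\,\theta+r|\leq 2\eta$. If $q=1$, the Wronskian $\Delta_\Gamma$ of
two linearly independent analytic functions is not identically zero. We may
therefore choose $\lambda_0$, and then $\eta_0$, so that it has no zeros in
this strip, on which $\Delta_G\to\Delta_\Gamma$ uniformly. If $q<1$, then
$r\to 0$, and $\max\{|\Delta_G|,|\Delta_G'|\}\geq c>0$ on the real axis for
large $J$. Both functions are real there, so Taylor's formula gives
\[
|\Delta_G(x+iy)|\geq|\Delta_G(x)+iy\Delta_G'(x)|-O(y^2)\geq c|y|-O(y^2)
\]
for $|y|\leq r+2\eta$. In either case $|\Delta_G|$ is at least a constant
multiple of $r$ on the strip, and hence at least $1/J$ for large $J$.

Since $\delta=e^{-\eta L}$ decays faster than any power of $J$,
Lemma~\ref{l:gap} applies for large $J$. It provides $b$ and $H$ with
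\[
\|H-S_JH\|_\infty\leq 2Je^{-r(2J-6L)}\leq 2J\omega_J,
\qquad \omega_J=\exp\left(-(1-4\epsilon)\lambda(2J)^q\right).
\]
Choose $\alpha\in[-\delta,\delta]$ such that $\alpha+b(\pi+\alpha)=0$. Apply
Lemma~\ref{l:flow} to $\alpha+b(\cdot+\alpha)$ with $M=2J$, $t=r-\eta$ and
$\beta=2\delta$. The shifted flow $\psi=\varphi(\cdot-\alpha)$ tends to $\id$
in $C^1$, and $\|\psi-\id-b\|_\infty\leq e^{-2J(r-\eta)}\leq\omega_J$. As
$\|\Gamma-G\|_\infty=O(\omega_J)$, it follows that
\[
\|\Gamma\circ\psi-S_JH\|_\infty=O(J\omega_J),\qquad
\|S_J(\Gamma\circ\psi)-S_JH\|_\infty=O(J\omega_J\log J).
\]

By Bernstein's inequality, $S_J(\Gamma\circ\psi)-S_JH$ and $b$ tend to zero in
$C^1$. So does $H-S_JH$, because $[H]_r\leq 2J$. Thus
$S_J(\Gamma\circ\psi)\to\Gamma$ in $C^1$. To finish, let $\epsilon$ tend to
zero sufficiently slowly with $J$.
\end{proof}

\section{Gaussian curves}
\label{S:lower}

A lower bound cannot hold for every curve, since some are trigonometric
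polynomials. We prove one for almost every curve drawn from the model
(\ref{e:N}), with an arbitrary mean.

\subsection{A lower bound}

We use Warren's theorem \cite{Warr68}: if $n_0\geq k$, then $n_0$ real
polynomials of degree at most $d$ in $k$ variables take at most
$(4edn_0/k)^k$ sign patterns without zero entries.

\begin{thm}
\label{t:lower}
Let $X=\Gamma+N$, where $\Gamma$ is any closed curve and all $\sigma_j$ in
(\ref{e:N}) are positive. Let $0<\epsilon<1$. Almost surely, for all large
$J$,
\[
D_J(X)\geq J^{-32/\epsilon}\min_{j\leq(2+\epsilon)J}\sigma_j .
\]
\end{thm}

Note that the competing curves may intersect themselves, have arbitrarily
large coefficients and visit the parts of $X$ in any order.

\

\begin{proof}
Set $K=\lfloor(2+\epsilon)J\rfloor$, $n=2K+1$,
$\sigma=\min_{j\leq K}\sigma_j$ and $h=J^{-\lceil 30/\epsilon\rceil}$. For
$\alpha\in[-\pi,\pi]$, let $Y_l=X(\alpha+2\pi l/n)$, $l=1,\dots,n$. Let
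${\cal E}_\alpha$ be the event that there are $P\in\cP_J$ and $t_1,\dots,t_n$
with $\|Y_l-P(t_l)\|<h\sigma$ for all $l$.

On $n$ equidistant points, the constant function and the sines and cosines of
orders $1,\dots,K$ form an orthogonal basis, with squared norms at least
$n/2\geq 1$. The covariance matrix of $Y\in\oR^{2n}$ therefore dominates
$\sigma^2I_{2n}$. Thus $Y$ is distributed as $Y'+\sigma Z$, where $Z$ is
standard normal and independent of $Y'$. Condition on $Y'$ and put
\[
\Phi_l=(P(t_l)-Y_l')/\sigma,\qquad x_l=\tan(t_l/2).
\]
The vector $\Phi\in\oR^{2n}$ is a function of $k=4J+2+n$ real variables,
namely the coefficients of $P$ and the $x_l$. The functions
\begin{equation}
\label{e:poly}
(1+x_l^2)^J(\Phi_{l,i}-\nu h),\qquad l\leq n,\quad i=1,2,\quad
\nu=-J/h,\dots,J/h,
\end{equation}
are $2n(2J/h+1)$ non-zero polynomials of degree at most $2J+1$ in these
variables.

Suppose that ${\cal E}_\alpha$ occurs and that $Z\in[1-J,J-1]^{2n}$. Then some
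value of $\Phi$ differs from $Z$ by less than $h$ in each coordinate, and so
lies in $(-J,J)^{2n}$. After a small perturbation, all $x_l$ are finite and
none of the polynomials (\ref{e:poly}) vanishes. Their signs determine the
cube of the grid of mesh $h$ that contains $\Phi$. By Warren's theorem, at most
$(CJ^2/h)^k$ cubes can occur, for an absolute constant $C$. The probability
that $Z$ lies within $h$ of a given cube, coordinate by coordinate, is at most
$(3h)^{2n}$. Consequently,
\[
\PP({\cal E}_\alpha)\leq 4n\,e^{-(J-1)^2/2}+(CJ^2)^k\,3^{2n}\,h^{2n-k}.
\]
For large $J$ we have $k\leq 11J$, $2n\leq 14J$ and
$2n-k=n-4J-2\geq\epsilon J$. Hence $\PP({\cal E}_\alpha)\leq J^{-J}$,
uniformly in $\alpha$.

Finally, suppose that $D_J(X)^2<h^2\sigma^2/n$. For some $P\in\cP_J$, the
average over $\alpha$ of $\sum_ld(Y_l,P)^2$ is then less than
$h^2\sigma^2/2$, so ${\cal E}_\alpha$ occurs for at least half of the values
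of $\alpha$. By Fubini's theorem, this has probability at most $2J^{-J}$. The
Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{The exact rate}

\begin{thm}
\label{t:exact}
Let $X=\Gamma+N$, where $\Gamma$ satisfies (\ref{e:decay}), all $\sigma_j$ are
positive and $\log\sigma_j\sim-\lambda j^q$. Almost surely, as $J\to\infty$,
\begin{eqnarray*}
\log e_J(X)\ \sim\ \tfrac12\log B_J(X) & \sim & -\lambda J^q,\\
\log D_J(X)\ \sim\ \log E_J(X)\ \sim\ \tfrac12\log B_J^*(X)
& \sim & -\lambda(2J)^q .
\end{eqnarray*}
Moreover, almost surely, every $C^\infty$ reparametrisation $\psi$ satisfies
\[
\limsup_{J\to\infty}J^{-q}\log B_J(X\circ\psi)\geq-2\lambda .
\]
\end{thm}

For $q=1$, we obtain $B_J^*(X)=B_J(X)^{2+o(1)}$. By (\ref{e:weak}), the
exponent does not improve if $\psi'$ is allowed to be as large as
$\exp(o(J^q))$. The last assertion shows that the parametrisation has to change
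with $J$. No single smooth choice, such as arc length, improves the original
exponent.

\

\begin{proof}
By the Borel--Cantelli lemma, eventually $\|c_j(N)\|\leq j\sigma_j$. Since
$c_j(X)/\sigma_j$ has a density on $\oR^4$ that is bounded uniformly in $j$,
eventually also $\|c_j(X)\|\geq\sigma_j/j$. Thus
$\log\|c_j(X)\|\sim-\lambda j^q$, and the first line follows.

Next, we show that the zeros of $\Delta_X$ are almost surely simple. At a
multiple zero, $\det(X',X'')=\det(X',X''')=0$. Then either $X'=0$, or
$X'\neq 0$ and both $X''$ and $X'''$ are parallel to it. Each case defines a
submanifold of codimension two in $\oR^6$. Condition on all coefficients
except the eight real ones of orders one and two. The map from $\theta$ and
these coefficients to $(X',X'',X''')(\theta)$ is a submersion
$\oR\times\oR^8\to\oR^6$. The preimages of the two submanifolds have dimension
seven, so their projections on $\oR^8$ are null sets.

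Theorem~\ref{t:upper} therefore applies to $X$ and bounds $E_J$ and $B_J^*$
from above. Theorem~\ref{t:lower}, for a sequence of $\epsilon$ tending to
zero, bounds $D_J$ from below. With (\ref{e:weak}), this proves the second
line.

If the last assertion failed for some $\psi$, then $X\circ\psi$ would satisfy
(\ref{e:decay}) with some $\lambda'>\lambda$. The zeros of
$\Delta_{X\circ\psi}=(\psi')^3\,\Delta_X\circ\psi$ are simple, and
$E_J(X\circ\psi)=E_J(X)$. Theorem~\ref{t:upper} would then contradict the
second line.
\end{proof}

\section{Finite smoothness}
\label{S:finite}

When the error decays like a power of $J$, doubling the order changes only a
constant. The polynomial losses in the previous sections are then too large,
and we use an explicit construction instead.

\subsection{Square roots}

\begin{res}
\label{l:root}
Let $0<\epsilon<1$. There is a constant $C$ such that, for all large $m$ and
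every real trigonometric polynomial $a$ of degree at most $(2-\epsilon)m$,
there are $u,p\in\cP_m$ with
\[
\|u^2-a-p\|_\infty\leq\frac{2\|a\|_\infty}{\log m},\qquad
\|u\|_\infty\leq(\log m)^C\,\|a\|_\infty^{1/2}.
\]
\end{res}

\begin{proof}
We may assume that $\|a\|_\infty=1$. Set $\eta=1/\log m$ and
$g(z)=\sum_{k=0}^{m-1}c_{2m-k}(a)z^k$. This polynomial is $O(\log m)$ on the
unit circle and vanishes to order at least $\epsilon m$ at zero. Let $V$ be
the Taylor polynomial of degree $m-1$ of
\[
\sqrt{\eta+g}=\sqrt{\eta}\,\sum_{k\geq 0}\binom{1/2}{k}(g/\eta)^k .
\]
Only the terms with $k\leq 1/\epsilon$ contribute, and truncation costs a
factor $O(\log m)$. Hence $V$ is bounded on the unit circle by a power of
$\log m$ that depends only on $\epsilon$.

The function $U(\theta)=e^{im\theta}V(e^{-i\theta})$ has frequencies in
$[1,m]$. Put $u=U+\bar U$. Since $V^2-\eta-g$ contains only powers from $m$ to
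$2m-2$, the function
\[
U^2-\eta e^{2im\theta}-\sum_{j>m}c_j(a)e^{ij\theta}
\]
has frequencies in $[2,m]$. Also, $|U|^2\in\cP_m$. Thus
$p=u^2-a-2\eta\cos(2m\theta)$ belongs to $\cP_m$.
\end{proof}

\begin{thm}
\label{t:finite}
Let $s>2$, $A\geq 1$, $0<\epsilon<1$ and $M=\lfloor(2-\epsilon)J\rfloor$.
\begin{itemize}
\item[(a)] Uniformly over all $\Gamma$ that satisfy (\ref{e:class}) and
$|\Delta_\Gamma|\geq 1/A$,
\[
E_J(\Gamma)\leq e_M(\Gamma)+o(J^{-s}).
\]
\item[(b)] If $\Gamma$ satisfies (\ref{e:class}) and $\Delta_\Gamma\neq 0$
almost everywhere, then
\[
B_J^*(\Gamma)\leq B_M(\Gamma)+o(J^{-2s}).
\]
\end{itemize}
\end{thm}

\begin{proof}
Set $L=\lfloor\epsilon J/10\rfloor$, $m=J-L$ and
$M'=\lfloor(2-\epsilon/2)J\rfloor$. Let $G_0\in\cP_L$ be a best approximant of
$\Gamma$. By (\ref{e:inverse}) and Bernstein's inequality,
$W_{G_0}\to W_\Gamma$ uniformly and $\|G_0'''\|_\infty=O(J)$. Take any
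$G\in\cP_{M'}$ with $\|\Gamma-G\|_\infty=O(J^{-s})$ and any matrix
$Q\in\cP_L$ with $\|Q\|_\infty=O(1)$. Define
\[
H=G-G_0,\qquad (a_0,a_1)^T=QH .
\]
Then $H$, $a_0$ and $a_1$ are $O(J^{-s})$, and $H'=O(J^{1-s})$. The degree of
the $a_k$ is at most $M'+L\leq(2-\epsilon/5)m$. By Lemma~\ref{l:root}, applied
to $-2a_1$, there are $u,p\in\cP_m$ such that
\[
\tfrac12u^2+a_1=p+o(J^{-s}),\qquad u=O\left(J^{-s/2}(\log J)^C\right).
\]

Let $b=u-a_0$ and $\psi=\id+b$. Since $b\in\cP_{2J}$ and $s>2$, we have
$\psi'\to 1$ uniformly. Taylor's formula gives
\[
G\circ\psi=G_0+bG_0'+\tfrac12b^2G_0''+H
+O\left(J\|b\|_\infty^3+J^{1-s}\|b\|_\infty\right).
\]
The remainder is at most $J^{1-3s/2}$ times a power of $\log J$, which is
$o(J^{-s})$. Likewise, $b^2=u^2+o(J^{-s})$. Substituting
$H=a_0G_0'+a_1G_0''+(I_2-W_{G_0}Q)H$, we obtain
\begin{equation}
\label{e:key}
G\circ\psi=P+(I_2-W_\Gamma Q)H+o(J^{-s}),
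\qquad P=G_0+uG_0'+pG_0''\in\cP_J .
\end{equation}

For (a), let $G$ be a best approximant of $\Gamma$ in $\cP_M$ and let $Q$ be
the Fej\'er mean of degree $L$ of $W_\Gamma^{-1}$. The functions
$W_\Gamma^{-1}$ are bounded and equicontinuous, so $I_2-W_\Gamma Q\to 0$
uniformly in $\theta$ and $\Gamma$. The claim follows from (\ref{e:key}).

For (b), let $G$ be the de la Vall\'ee Poussin mean, that is, the average of
$S_M\Gamma,\dots,S_{M'}\Gamma$. This operator fixes $\cP_M$, its uniform norm
is bounded in terms of $\epsilon$, and its multipliers lie in $[0,1]$. Hence
$\|\Gamma-G\|_\infty=O(J^{-s})$ and $\|\Gamma-G\|_2^2\leq B_M(\Gamma)$. Given
$\tau>0$, fix a trigonometric polynomial $Q$ with
$\|I_2-W_\Gamma Q\|_2\leq\tau$. By dominated convergence, it suffices to
approximate ${\rm adj}(W_\Gamma)\Delta_\Gamma/(\Delta_\Gamma^2+t)$ uniformly
for a small $t>0$. Now (\ref{e:key}) gives
\[
\|\Gamma\circ\psi-P\|_2\leq(1+o(1))B_M(\Gamma)^{1/2}
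+\tau\|H\|_\infty+o(J^{-s}).
\]
Since $B_M(\Gamma)=O(J^{-2s})$ and $H$ does not depend on $\tau$, the claim
follows on letting $\tau\to 0$.
\end{proof}

\subsection{The exact constant}

Fix an integer $s\geq 3$ and numbers $\Lambda>0$ and $0<\kappa_0<1$. Let
${\cal K}$ be the class of convex Jordan curves of length $2\pi$, parametrised
by arc length, whose curvature $\kappa$ is at least $\kappa_0$ and for which
$\kappa^{(s-3)}$ is Lipschitz with constant $\Lambda$.

\begin{thm}
\label{t:Favard}
As $J\to\infty$,
\[
\sup_{\Gamma\in{\cal K}}e_J(\Gamma)\sim\frac{F_s\Lambda}{J^s},
\qquad
\sup_{\Gamma\in{\cal K}}E_J(\Gamma)\sim\frac{F_s\Lambda}{(2J)^s}.
\]
\end{thm}

For Lipschitz curvature, for instance, reparametrisation asymptotically
divides the worst-case error by exactly eight.

\

\begin{proof}
The curvature has mean one and its derivatives have mean zero, so
$\kappa,\dots,\kappa^{(s-2)}$ are bounded uniformly over ${\cal K}$. Repeated
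differentiation of $\Gamma''=i\kappa\Gamma'$ shows that $\Gamma^{(s)}$ is the
sum of $i\kappa^{(s-2)}\Gamma'$ and a function with uniformly bounded
Lipschitz constant. Hence $e_n(\Gamma^{(s)})\leq\Lambda+O(1/n)$ and, by
(\ref{e:Favard}),
\[
\sup_{\Gamma\in{\cal K}}e_n(\Gamma)\leq(1+o(1))F_s\Lambda n^{-s}.
\]
Since $\Delta_\Gamma=\kappa$, Theorem~\ref{t:finite}(a) applies after a
translation of each curve. Letting $\epsilon\to 0$ gives the upper bound for
$E_J$.

For the lower bounds, let $\Psi$ be $\Lambda$ times the Euler spline of
frequency $K\geq 2$. Let $w$ be the unique $2\pi/K$-periodic solution of
$w'+iw=ie^{i\Psi'}$ and put $\Gamma(\theta)=e^{i\theta}w(\theta)$. Then
$\Gamma'=ie^{i(\theta+\Psi')}$. Thus $\Gamma$ is a closed curve of unit speed
with curvature $1+\Psi''=1+O(K^{2-s})$ and total curvature $2\pi$. It belongs
to ${\cal K}$ for large $K$.

The function $v=w-1+\Psi$ satisfies
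\[
v'+iv=i\Psi+i\left(e^{i\Psi'}-1-i\Psi'\right)=i\Psi+O(K^{2-2s}).
\]
Averaging shows that the mean of $v$ is $O(K^{2-2s})$. By periodicity, $v$
differs from its mean by at most
$(2\pi/K)\|v'\|_\infty\leq(2\pi/K)(\|v\|_\infty+O(K^{-s}))$. Hence
$v=o(K^{-s})$. It follows that both $|\Gamma|-1$ and
${\rm Re}(e^{-i\theta}\Gamma)-1$ take values $\pm(1+o(1))F_s\Lambda K^{-s}$,
with alternating signs, at $2K$ points of $[-\pi,\pi)$.

Fix $c<1$ and let $J$ be large. Take $K=2J+1$ and suppose that
$\|\Gamma\circ\psi-P\|_\infty\leq cF_s\Lambda K^{-s}$ for some $\psi$ and
$P\in\cP_J$. Then $|P|^2-1\in\cP_{2J}$ changes sign $4J+2$ times in a period,
which is impossible. For $e_J$, take $K=J+2$ and argue in the same way with
${\rm Re}(e^{-i\theta}P)-1\in\cP_{J+1}$.
\end{proof}

\section{Application to the spectral mean}
\label{S:applic}

Suppose that aligned curves $X_t=\Gamma+N_t$, $t=0,\dots,T$, are observed in
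full, where the $N_t$ are independent copies of (\ref{e:N}). The
reparametrisations constructed above depend on $\Gamma$, but one can be chosen
from the data. Write $\bar X=\Gamma+\bar N$ for the average curve. From a
countable dense set of reparametrisations with derivative in $[1/2,2]$, select
$\hat\psi$ such that $B_J(\bar X\circ\hat\psi)\leq B_J^*(\bar X)+1/(T+1)$.

\begin{thm}
\label{t:mean}
The estimator $\hat\Gamma=S_J(\bar X\circ\hat\psi)$ satisfies
\[
B_J^*(\Gamma)\leq\EE\,\|\hat\Gamma-\Gamma\circ\hat\psi\|_2^2
\leq 3B_J^*(\Gamma)+\frac{3+96\sum_j\sigma_j^2}{T+1}.
\]
The lower bound holds for every estimator with values in $\cP_J$.
\end{thm}

Under the conditions of Theorem~\ref{t:upper}, the expected integrated squared
error is therefore at most $\exp(-(2\lambda-o(1))(2J)^q)+O(1/T)$. For almost
every template drawn as in Theorem~\ref{t:exact}, no estimator of order $J$
has a better exponent.

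\

\begin{proof}
The lower bound is immediate from the definition of $B_J^*$. If
$\psi'\geq 1/2$, then $\|\bar N\circ\psi\|_2\leq\sqrt2\,\|\bar N\|_2$. Two
applications of the triangle inequality give
\begin{eqnarray*}
\|\hat\Gamma-\Gamma\circ\hat\psi\|_2 & \leq &
B_J(\bar X\circ\hat\psi)^{1/2}+\sqrt2\,\|\bar N\|_2\\
& \leq & B_J^*(\Gamma)^{1/2}+(T+1)^{-1/2}+2\sqrt2\,\|\bar N\|_2 .
\end{eqnarray*}
Square both sides and use $\EE\|\bar N\|_2^2=4\sum_j\sigma_j^2/(T+1)$.
\end{proof}

\section{Discussion}

We compared spectral truncation in a given parametrisation with truncation in
the best one. For Gaussian curves with exponential or stretched exponential
spectra, and in the worst case over the convex classes ${\cal K}$, the gain
amounts to a doubling of the order. In the first setting the alignment maps of
\cite{Lies13} already achieve it.

Several cases remain open. For finite smoothness, our lower bound concerns the
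uniform error, and we do not know whether the bound on the integrated squared
error in Theorem~\ref{t:finite}(b) is sharp. Curves with straight segments or
of smoothness $s\leq 2$ are not covered, because the construction relies on
curvature. Lastly, Theorem~\ref{t:mean} assumes complete, aligned curves and
the solution of a non-convex minimisation problem. A version for point sampled
data with an efficient algorithm would be of practical interest.

\end{document}
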